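# Sharp Parameter Thresholds for Modified Generalized α-Nonexpansive Mappings in Banach and Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modified generalized α-nonexpansive mapping satisfies the Pant–Shukla inequality whenever $(1-\beta)\|x-Tx\|\le\|x-y\|$. We ask how small $\beta$ may be. We prove that all such self-mappings of subsets of Banach spaces satisfy condition (E) if and only if
$$\beta\ge\frac{1-\alpha}{1+\sqrt{\alpha^2+(1-\alpha)^2}}.$$
Below this value there are fixed point free examples on compact nonconvex subsets of $\ell_p$, with $p>1$ close to $1$. In Hilbert spaces of dimension at least two, the exact threshold for condition (E) is $(1-\alpha)/2$. On convex subsets of Banach spaces, condition (E) holds for every $\beta$ if and only if $\alpha\ge1/3$. For $\alpha<1/3$ we find the exact threshold for the existence of fixed points on compact intervals. We also show that on convex sets condition $(C_\lambda)$ implies condition (E) for $\lambda\le(\sqrt5-1)/2$.

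2020 *Mathematics Subject Classification.* 47H09, 47H10.

*Key words and phrases.* Modified generalized α-nonexpansive mapping, Condition (E), Demiclosedness principle, Fixed point.

## 1. Introduction

Let $C$ be a nonempty subset of a real Banach space $X$, and let $T:C\to C$ have fixed point set $F(T)$. A sequence $\{x_n\}$ in $C$ with $\|x_n-Tx_n\|\to0$ is an approximate fixed point sequence (a.f.p.s.). When $T$ is discontinuous, the usual route from such a sequence to a fixed point is *condition (E)* of [5]: for some $\mu\ge1$,
$$\|x-Ty\|\le\mu\|x-Tx\|+\|x-y\|,\qquad x,y\in C. \tag{$E_\mu$}$$

In 2008, Suzuki [10] considered mappings that are nonexpansive on the pairs with $\frac12\|x-Tx\|\le\|x-y\|$, and proved that they satisfy $(E_3)$. For the analogous contractions, he determined the best constant in the premise [9].

In 2011, García-Falset, Llorens-Fuster and Suzuki [5] replaced $\frac12$ by $\lambda\in(0,1)$, which gives condition $(C_\lambda)$. Betiuk-Pilarska and Wiśnicki [4] proved fixed point theorems for this class, assuming continuity when $\lambda>\frac12$. They observed in [4, Remark 4.3] that, by [5, Example 6], continuity is needed for $\lambda>\frac34$. They left the range $(\frac12,\frac34]$ undecided.

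In 2017, Pant and Shukla [8] combined Suzuki's premise with the inequality
$$\|Tx-Ty\|\le\alpha\|Tx-y\|+\alpha\|Ty-x\|+(1-2\alpha)\|x-y\|, \tag{1.1}$$
and again obtained condition (E).

In 2023, Akutsah et al. [1] allowed both parameters to vary. For $\alpha,\beta\in[0,1)$, they call $T$ *modified generalized α-nonexpansive* if (1.1) holds whenever $(1-\beta)\|x-Tx\|\le\|x-y\|$. We write $T\in\mathcal M(\alpha,\beta)$. This class grows as $\beta$ decreases.

**Remark 1.1.** Two statements are made in [1] for all $\alpha,\beta$: condition (E) holds (Lemma 3.6), and on a compact set an a.f.p.s. yields a fixed point (Theorem 3.7). The proofs are referred to [8], whose argument needs $\beta\ge\frac12$. The example from [5] shows that some restriction is necessary. For exactly which pairs $(\alpha,\beta)$ are the two statements true?

**Remark 1.2.** The convergence results of [1] concern convex sets, and the optimization problems there are posed in Hilbert spaces. How much does each of these structures enlarge the admissible range? In particular, can a large $\alpha$ make every $\beta$ admissible?

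Motivated by these remarks, we put
$$\beta_*(\alpha)=\frac{1-\alpha}{1+\sqrt{\alpha^2+(1-\alpha)^2}},\qquad \beta_I(\alpha)=\frac{1-3\alpha}{2-3\alpha+\sqrt{4-8\alpha-3\alpha^2}}\quad(\alpha<\tfrac13),$$
and prove the following.

- Each statement in Remark 1.1 holds in full generality exactly when $\beta\ge\beta_*(\alpha)$ (Theorem 3.4). Thus the constant $\frac12$ of [8] is optimal only for $\alpha=0$.
- In Hilbert spaces of dimension at least two, condition (E) always holds exactly when $\beta\ge(1-\alpha)/2$ (Theorem 3.5).
- On convex sets, both statements hold for every $\beta$ exactly when $\alpha\ge\frac13$ (Theorems 4.4 and 4.5).
- For $\alpha<\frac13$, fixed points always exist on compact intervals exactly when $\beta\ge\beta_I(\alpha)$ (Theorem 4.5).

For $\alpha=0$ we settle the question in [4] on the real line. In all Banach spaces we obtain condition (E) on convex sets for $\lambda\le(\sqrt5-1)/2$. We do not determine the optimal $\beta$ for general convex sets when $\alpha<\frac13$.

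## 2. Preliminaries

Throughout,
$$\lambda=1-\beta,\quad \kappa=\frac\beta\lambda,\quad d(x)=\|x-Tx\|,\quad \mu_0=\frac{1+\alpha}{1-\alpha},\quad \mu=\mu_0+4.$$

**Definition 2.1.** Points $x,y\in C$ are *linked* if $\lambda\min\{d(x),d(y)\}\le\|x-y\|$. A point $z\in C$ is a *phantom* if $Tz\ne z$ and some a.f.p.s. converges to $z$ in norm.

Since (1.1) is symmetric, $T\in\mathcal M(\alpha,\beta)$ means that (1.1) holds for all linked pairs. A mapping with a phantom fails condition (E).

The space $X$ has the *Opial property* if $x_n\rightharpoonup x\neq y$ implies $\liminf\|x_n-x\|<\liminf\|x_n-y\|$. Hilbert spaces and the spaces $\ell_p$, $1\le p<\infty$, have it. The mapping $I-T$ is *demiclosed at zero* if every weak limit in $C$ of an a.f.p.s. is a fixed point. In a space with the Opial property this follows at once from condition (E).

**Lemma 2.2** ([6]; see also [10]). *Let $0<\lambda<1$, and let $\{x_n\},\{w_n\}$ be bounded sequences in $X$ with $x_{n+1}=(1-\lambda)x_n+\lambda w_n$ and $\|w_{n+1}-w_n\|\le\|x_{n+1}-x_n\|$ for all $n$. Then $\|x_n-w_n\|\to0$.*

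**Lemma 2.3** ([7]). *Let $C$ be a nonempty weakly compact convex subset of a Banach space with normal structure, and let $T:C\to C$. Suppose that each nonempty closed convex $T$-invariant subset contains an a.f.p.s. Suppose also that $\limsup\|x_n-Tx\|\le\limsup\|x_n-x\|$ for every a.f.p.s. $\{x_n\}$ and every $x\in C$. Then $F(T)\neq\emptyset$.*

**Lemma 2.4.** *If $0\le k\le\frac{1-\alpha}{1+\alpha}$, then $Tx=-kx$ satisfies (1.1) for all $x,y$.*

*Proof.* We have $\|kx+y\|+\|ky+x\|\ge(1-k)\|x-y\|$ and $\alpha(1-k)+1-2\alpha\ge k$. □

## 3. Modified Generalized α-Nonexpansive Mappings on Arbitrary Sets

In the next three lemmas, $T\in\mathcal M(\alpha,\beta)$. The first consists of standard estimates (compare [8]).

**Lemma 3.1.**

(i) *For all $x$, we have $d(Tx)\le\alpha\|x-T^2x\|+(1-2\alpha)d(x)$ and $d(Tx)\le d(x)$.*

(ii) *If $x,y$ are linked, then $\|x-Ty\|\le\|x-y\|+\mu_0d(x)$.*

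*Proof.* For (i), apply (1.1) to the linked points $x,Tx$, and then use $\|x-T^2x\|\le d(x)+d(Tx)$. For (ii), rearrange
$$\|x-Ty\|\le d(x)+\alpha\big(d(x)+\|x-y\|\big)+\alpha\|x-Ty\|+(1-2\alpha)\|x-y\|.\qquad\square$$

**Lemma 3.2.** *Suppose that $\{x_n\}\subset C$ satisfies $\|x_{n+1}-x_n\|\le d(x_n)$ and $d(x_{n+1})\le d(x_n)$ for all $n\ge0$. If some $x_n$ is linked with $y$, then $\|x_0-Ty\|\le\|x_0-y\|+\mu d(x_0)$.*

*Proof.* Take the least such $n$. If $n=0$, use Lemma 3.1(ii). Otherwise $\|x_{n-1}-y\|<d(x_{n-1})$, so $\|x_n-y\|\le2d(x_0)$. Lemma 3.1(ii) now gives
$$\|x_0-Ty\|\le\|x_0-y\|+2\|x_n-y\|+\mu_0d(x_n)\le\|x_0-y\|+\mu d(x_0).\qquad\square$$

For $\alpha>0$, the next lemma extends the asymptotic regularity theorem of Bae [2], in which (1.1) is assumed for all pairs. For $\alpha=0$ it is essentially contained in [5].

**Lemma 3.3.** *If $\alpha>0$, let $S=T$. If $\alpha=0<\beta$ and $C$ is convex, let $S=\beta I+\lambda T$. In both cases:*

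(i) *$x$ and $Sx$ are linked, $\|Sx-x\|\le d(x)$, and $d(Sx)\le d(x)$;*

(ii) *every bounded $S$-orbit is an a.f.p.s. for $T$.*

*Moreover, if $\alpha>0$, then for each $\varepsilon>0$ there is $K$ such that $d(T^Kx)\le\varepsilon\Delta$ whenever the orbit of $x$ has diameter at most $\Delta$.*

*Proof.* Let $\alpha=0$. Since $\|x-Sx\|=\lambda d(x)$, the points $x,Sx$ are linked and $\|TSx-Tx\|\le\|Sx-x\|$. Hence $d(Sx)\le\beta d(x)+\lambda d(x)$, and Lemma 2.2 gives (ii).

Let $\alpha>0$. By Lemma 3.1, only the last assertion needs proof. Suppose it fails for some $\varepsilon$. Then for each $N$ there is an orbit $\{x_n\}$ of diameter at most some $\Delta>0$ with $d(x_{N^2})>\varepsilon\Delta$. By monotonicity, $d(x_{lN})-d(x_{(l+1)N})\le\Delta/N$ for some $0\le l<N$.

Along a subsequence of values of $N$, the numbers $\|x_{lN+i}-x_{lN+j}\|/\Delta$ converge for all $i,j\geq 0$. The limits form a pseudometric $D_{ij}\le1$, and $D_{i,i+1}=\delta\ge\varepsilon$ is independent of $i$.

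We claim that $D_{i,i+m}=m\delta$ for all $i,m$. Assume this for $m-1$ and $m$, where $m\ge1$. The points $x_{lN+i}$ and $x_{lN+i+m}$ are linked for large $N$, because either $m=1$ or $m\delta>\lambda\delta$. Therefore
$$m\delta\le\alpha(m-1)\delta+\alpha D_{i,i+m+1}+(1-2\alpha)m\delta .$$
So $D_{i,i+m+1}\ge(m+1)\delta$, and the triangle inequality gives equality. The claim follows, and it contradicts $D_{ij}\le1$. □

**Theorem 3.4.** *For $\alpha,\beta\in[0,1)$, the following are equivalent.*

(i) *$\beta\ge\beta_*(\alpha)$.*

(ii) *Every $T\in\mathcal M(\alpha,\beta)$, in every Banach space, satisfies condition (E).*

(iii) *Every $T\in\mathcal M(\alpha,\beta)$ with a compact domain and an a.f.p.s. has a fixed point.*

(iv) *For every $T\in\mathcal M(\alpha,\beta)$ in a uniformly convex space with the Opial property, $I-T$ is demiclosed at zero.*

*In (ii) one can take the constant $\mu=(5-3\alpha)/(1-\alpha)$.*

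*Proof.* Consider the convex function
$$\psi(t)=\alpha\lambda(1+t^2)+1-2\alpha-t .$$
We have $\psi(1)=-2\alpha\beta$ and $\lambda\psi(\kappa)=2\alpha\beta^2-2\beta+1-\alpha$. The last polynomial changes sign once on $[0,1]$, at $\beta_*(\alpha)\le\frac12$. Hence (i) is equivalent to $\psi(\kappa)\le0$.

(i)⇒(ii). Suppose that $(E_\mu)$ fails at $(x,y)$. Put $x_n=T^nx$ and $d_n=d(x_n)$. By Lemma 3.2, no $x_n$ is linked with $y$, so
$$\|x_n-y\|<\lambda d_n\qquad(n\ge0). \tag{3.1}$$
Thus $0<d_n<\lambda(d_n+d_{n+1})$, and the ratios $q_n=d_{n+1}/d_n$ lie in $(\kappa,1]$. Let $q=\sup q_n$. Lemma 3.1(i) and (3.1) give
$$q_n\le\alpha\lambda(1+q_nq_{n+1})+1-2\alpha\le\alpha\lambda(1+q^2)+1-2\alpha .$$
Consequently
$$\kappa<q\le1\quad\text{and}\quad\psi(q)\ge0. \tag{3.2}$$
So far (i) has not been used. If $\alpha=0$, then (i) gives $\kappa\ge1$, contrary to (3.2). If $\alpha>0$, then (i) gives $\psi(\kappa)\le0$ and $\psi(1)<0$. By convexity $\psi<0$ on $(\kappa,1]$, again contrary to (3.2).

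The implications (ii)⇒(iii) and (ii)⇒(iv) follow from the observations after Definition 2.1.

Now suppose that (i) fails. We construct one mapping that violates both (iii) and (iv). We have $\kappa<1$ and $\psi(\kappa)>0$. For $p=1$ and $k\in(\kappa,1)$ close to $\kappa$, it follows that
$$\lambda(1+k^p)^{1/p}>1,\qquad (k+2\alpha-1)(1+k^p)^{1/p}<\alpha(1+k^{2p})^{1/p}. \tag{3.3}$$
Fix such a $k$, and then fix $p>1$ so close to $1$ that (3.3) persists. In $\ell_p$, with unit vectors $e_0,e_1,\dots$, let
$$a_n=k^ne_{2n}\quad(n\ge0),\qquad c_0=0,\qquad c_n=e_0+k^ne_{2n-1}\quad(n\ge1).$$
Since $a_n\to c_0$ and $c_n\to a_0$, these points form a compact set $C$. Define $Ta_n=a_{n+1}$ and $Tc_n=c_{n+1}$. Then $F(T)=\emptyset$, and $\{a_n\}$ is a convergent a.f.p.s.

It remains to verify that $T\in\mathcal M(\alpha,\beta)$. The exchange $a_n\leftrightarrow c_n$ is an isometry of $C$ commuting with $T$, so three kinds of pairs need to be considered.

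*Pairs $(a_i,c_0)$.* The distance is $k^i$, and the smaller displacement is $k^i(1+k^p)^{1/p}$. By (3.3) these pairs are not linked.

*Pairs $(a_i,a_{i+1})$.* Here (1.1) follows from the second inequality in (3.3).

*Pairs $(x,y)=(a_i,a_j)$ with $j\ge i+2$, or $(x,y)=(a_i,c_j)$ with $i,j\ge1$.* For $r,s\in\{0,1\}$,
$$\|T^rx-T^sy\|=f\big(k^{(i+r)p}+k^{(j+s)p}\big),$$
where $f(t)=t^{1/p}$ or $f(t)=(1+t)^{1/p}$, respectively. Since $f$ is increasing and concave,
$$\|Tx-Ty\|\le\|x-y\|,\qquad \|Tx-y\|+\|Ty-x\|\ge\|x-y\|+\|Tx-Ty\|.$$
So the right side of (1.1) is at least $\alpha\|Tx-Ty\|+(1-\alpha)\|x-y\|\ge\|Tx-Ty\|$. □

**Theorem 3.5.** *Let $H$ be a real Hilbert space. If $\beta\ge(1-\alpha)/2$, then every $T\in\mathcal M(\alpha,\beta)$ on a subset of $H$ satisfies $(E_\mu)$. If $\beta<(1-\alpha)/2$ and $\dim H\ge2$, then some $T\in\mathcal M(\alpha,\beta)$ on a compact subset of $H$ fails condition (E), and $I-T$ is not demiclosed at zero.*

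*Proof.* For the first assertion, Theorem 3.4 covers $\alpha=0$. We may therefore assume that $\alpha>0$ and $\beta=(1-\alpha)/2$. Then $\lambda=\frac{1+\alpha}2$ and $\kappa=\frac{1-\alpha}{1+\alpha}$.

If $(E_\mu)$ fails, we obtain (3.1) and (3.2), and we may take $y=0$. Put $m(t)=(t+2\alpha-1)/\alpha$. This function is increasing and $m(\kappa)=1-\kappa>0$. Lemma 3.1(i) says that
$$\|x_n-x_{n+2}\|\ge m(q_n)d_n. \tag{3.4}$$

We first show that $c:=1+q^2-m(q)^2\ge0$. Let $\tau=\sqrt{1-\lambda^2}/\lambda$. Then
$$(1+\alpha)\psi(\tau)=(1-\alpha)(1+2\alpha)-\sqrt{(1-\alpha)(3+\alpha)}<0,$$
because $(1-\alpha)(1+2\alpha)^2=1+3\alpha-4\alpha^3<3+\alpha$. Since also $\psi(1)<0$, convexity and (3.2) force $q<\tau$, that is, $\lambda^2(1+q^2)<1$. The inequality $\psi(q)\ge0$ reads $m(q)\le\lambda(1+q^2)$. Hence $m(q)^2\le1+q^2$, as claimed.

Let $\sigma=q^2+c+1$, and note that $\sigma=2c+m(q)^2$. Apply the identity
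$$\sum_{i<j}w_iw_j\|v_i-v_j\|^2=\Big(\sum_i w_i\Big)\sum_i w_i\|v_i\|^2-\Big\|\sum_i w_iv_i\Big\|^2$$
to $x_n,x_{n+1},x_{n+2}$ with weights $q^2,c,1$. By (3.1), $\|x_{n+j}\|\le\lambda q^jd_n$. Together with (3.4), this gives
$$cq^2+cq_n^2+q^2m(q_n)^2\le\lambda^2q^2\sigma^2 .$$
Taking the supremum over $n$, we get $q^2\sigma\le\lambda^2q^2\sigma^2$. Thus $\sigma\ge\lambda^{-2}$.

On the other hand, $\sigma=g(q)$, where $g(t)=2+2t^2-m(t)^2$. The derivative $g'$ is affine, with
$$g'(\kappa)=-\frac{4\alpha}{1+\alpha}<0,\qquad g'(1)=4-\frac4\alpha<0.$$
Hence $\sigma<g(\kappa)=(1+\kappa)^2=\lambda^{-2}$, a contradiction.

For the second assertion, let $e,f$ be orthonormal and $k=\frac{1-\alpha}{1+\alpha}$. Then $\lambda(1+k)>1$ and $\lambda>\frac12$. On $C=[-\frac e2,\frac e2]\cup\{f\}$, define $T0=Tf=f$, and $Tx=-kx$ at all other points.

Nonzero points of the segment are not linked with $0$. Pairs of such points satisfy (1.1) by Lemma 2.4. For pairs $(x,f)$, inequality (1.1) reduces to $\|Tx-f\|\le\|x-f\|$, which holds. So $T\in\mathcal M(\alpha,\beta)$, and $0$ is a phantom. □

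## 4. Results on Convex Sets

In Lemmas 4.1 and 4.3 and Proposition 4.2, $T\in\mathcal M(\alpha,\beta)$.

**Lemma 4.1.** *Let $z$ be a phantom and let $y\in C$.*

(i) *If $y\ne z$, then $\|Ty-z\|\le\|y-z\|$.*

(ii) *If $y$ is linked with $z$, then $\|y-z\|\ge\rho:=(1-\alpha)d(z)/4$.*

(iii) *If $y=z+t(Tz-z)$ with $0<t<\frac12$, then $y$ is not linked with $z$. In particular, $\lambda d(y)>td(z)$.*

*Proof.* (i) The terms of an a.f.p.s. converging to $z$ are eventually linked with $y$. Pass to the limit in Lemma 3.1(ii).

(ii) Here $y\neq z$, so $d(y)\le2\|y-z\|$ by (i). Lemma 3.1(ii) gives
$$d(z)\le\|z-y\|+\|y-Tz\|\le(2+2\mu_0)\|y-z\|=\frac4{1-\alpha}\|y-z\|.$$

(iii) If the points were linked, (i) and (1.1) would give
$$1-t\le\frac{\|Tz-Ty\|}{d(z)}\le\alpha(1-t)+\alpha t+(1-2\alpha)t,$$
that is, $t\ge\frac12$. □

**Proposition 4.2.** *Let $C$ be convex and $(\alpha,\beta)\ne(0,0)$. If $T$ fails $(E_\mu)$, then $T$ has a phantom $z$ and $F(T)=\emptyset$. If in addition $\alpha>0$, then every bounded a.f.p.s. converges to $z$.*

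*Proof.* Let $(E_\mu)$ fail at $(x,z)$, and let $S$ be as in Lemma 3.3. By Lemma 3.2, no $S^nx$ is linked with $z$. Hence $Tz\ne z$ and $\|S^nx-z\|<d(S^nx)\le d(x)$. The orbit is bounded, so it is an a.f.p.s. and converges to $z$. Thus $z$ is a phantom.

Let $B=\{u\in C:0<\|u-z\|<\rho\}$. A point $u\in B$ is not linked with $z$, so $\|u-z\|<d(u)$. It is linked with $Su$, so $Su\ne z$. By Lemma 4.1(i), $\|Su-z\|\le\|u-z\|$. Therefore $S(B)\subset B$, and Lemma 3.3 shows that $S^nu\to z$ for all $u\in B$.

Suppose that $p\in F(T)$. By Lemma 3.1(ii), $S$ does not increase distances to $p$. For $u\in B$ on the open segment from $z$ to $p$, we obtain
$$\|z-p\|=\lim\|S^nu-p\|\le\|u-p\|<\|z-p\|,$$
which is absurd.

Finally, let $\alpha>0$, and take $K$ from Lemma 3.3 with $\varepsilon=\frac14$. The orbit of $u\in B$ has diameter at most $2\|u-z\|$, so $\|T^Ku-z\|\le\frac12\|u-z\|$.

Suppose that some a.f.p.s. satisfies $\|y_n-z\|\to L\in(0,\infty)$. Fix $0<r<\min\{\rho,L/2\}$. For large $n$, let $u_n\in[z,y_n]$ have distance $r$ from $z$. The orbit of $u_n$ stays within distance $r$ of $z$, so for large $n$ all its points are linked with $y_n$. Using Lemma 3.1(ii) $K$ times, we get
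$$\|y_n-z\|\le\|y_n-T^Ku_n\|+\frac r2\le\|y_n-z\|-\frac r2+K\mu_0d(y_n).$$
This is impossible for large $n$. □

The next lemma is where the number $\frac13$ enters. Its proof bounds the distances along an orbit recursively, in the spirit of Baillon and Bruck [3].

**Lemma 4.3.** *If $\alpha\ge\frac13$ and $z$ is a phantom, then $\|T^nz-z\|\ge d(T^nz)$ for all $n\ge1$.*

*Proof.* For any $T$-orbit $\{x_n\}$, write $D_{ij}=\|x_i-x_j\|$ and $d_i=D_{i,i+1}$. The sequence $\{d_i\}$ is nonincreasing. Call a pair $i<j$ *good* if $D_{ij}\ge d_j$, and call $j-i$ its *gap*. Pairs of gap $1$ are good. A good pair is linked, so it satisfies
$$D_{i+1,j+1}\le\alpha(D_{i+1,j}+D_{i,j+1})+(1-2\alpha)D_{ij}. \tag{4.1}$$
We must show that all pairs $(0,n)$ are good when $x_0=z$.

**Case 1: $\alpha\ge\frac12$.** Suppose that pairs of gap less than $n$ are good on every orbit. Summing (4.1) over $0\le i<j\le n-1$ and telescoping, we obtain
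$$\alpha\sum_{i=0}^{n-1}d_i\le\alpha D_{0n}+(1-\alpha)\sum_{i=1}^{n-1}(D_{0i}-D_{in}).$$
Each term of the last sum is at most $D_{0n}$, so the right side is at most $\alpha nD_{0n}$. Hence $d_n\le D_{0n}$. By induction, all pairs are good.

**Case 2: $\frac13\le\alpha\le\frac12$.** A *barrier of order $n$* is an array of positive numbers $\varphi_{ij}$, $0\le i<j\le n$, supplemented by $\varphi_{ii}=0$, such that for $0\le i<j\le n-1$,
$$\varphi_{i+1,j}+\varphi_{i,j+1}\le2\varphi_{ij},\qquad \varphi_{i+1,j}+\varphi_{i,j+1}+\varphi_{ij}\le3\varphi_{i+1,j+1}.$$
A barrier satisfies the reverse of (4.1) for every $\alpha\ge\frac13$. The coefficients in (4.1) are nonnegative, so induction on $i+j$ gives the following comparison principle.

(∗) *If all pairs in $\{0,\dots,n-1\}$ are good and $D_{0j}\le t\varphi_{0j}$ for $1\le j\le n$, then $D_{ij}\le t\varphi_{ij}$ for $0\le i<j\le n$.*

The following arrays are barriers, as direct addition shows. The row labelled $i$ lists $\varphi_{i,i+1},\dots,\varphi_{in}$.

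| $i$ | $n=2$ | $n=3$ | $n=4$ | $n=5$ | $n=6$ |
|---|---|---|---|---|---|
| 0 | 2, 1 | 5, 4, 2 | 124, 125, 92, 45 | 85, 85, 85, 61, 30 | 100, 100, 100, 100, 100, 100 |
| 1 | 1 | 3, 3 | 83, 100, 79 | 57, 76, 74, 55 | 67, 89, 97, 99, 100 |
| 2 | | 2 | 61, 80 | 45, 65, 65 | 52, 80, 92, 97 |
| 3 | | | 47 | 37, 56 | 44, 72, 87 |
| 4 | | | | 31 | 39, 66 |
| 5 | | | | | 35 |

We need one more estimate. Suppose that $(n-2,n)$ is good. Apply (4.1) to $(n-1,n)$ and then to $(n-2,n)$, and use $D_{n-2,n+1}\le D_{n-2,n}+d_n$. After division by $1-\alpha$, this gives
$$(1+\alpha)d_n\le(1-\alpha)d_{n-1}+\alpha D_{n-2,n}. \tag{4.2}$$

*Step 1: on every orbit, pairs of gap at most $4$ are good.* Let $n\in\{2,3,4\}$. Suppose that all pairs of smaller gap are good, but $D_{0n}<d_n$ on some orbit. Using the barrier of order $n$, put $t=\max_{1\le j\le n}D_{0j}/\varphi_{0j}$, and apply (∗).

We claim that $d_n\le t\varphi_{0n}$. For $n=2,3$, this follows from $d_n\le d_{n-1}$ and $\varphi_{n-1,n}=\varphi_{0n}$. For $n=4$, it follows from (4.2), since $47(1-\alpha)+80\alpha\le45(1+\alpha)$.

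Thus $D_{0n}<t\varphi_{0n}$. For $1\le j<n$ we then have
$$D_{0j}\le D_{0n}+D_{jn}<t(\varphi_{0n}+\varphi_{jn})=t\varphi_{0j}. \tag{4.3}$$
This contradicts the choice of $t$.

*Step 2: the orbit of $z$.* Let $x_0=z$, and suppose that $n$ is the least index with $D_{0n}<d_n$. By Step 1, $n\ge5$. The points $x_1,\dots,x_{n-1}$ are linked with $z$, hence differ from $z$. So Lemma 4.1(i) gives $D_{01}\ge D_{02}\ge\dots\ge D_{0n}$.

If $n=5$, define $t$ as in Step 1, using the barrier of order $5$. Since $31(1-\alpha)+56\alpha\le30(1+\alpha)$, inequality (4.2) gives $D_{05}<d_5\le30t$. Hence (4.3) holds for $j=1,4$. Also $D_{03}\le D_{02}\le D_{01}<85t$. This again contradicts the choice of $t$.

If $n\ge6$, put $t=D_{01}/100$. All pairs in $\{0,\dots,5\}$ are good, so the barrier of order $6$ gives $d_5\le35t$. Therefore
$$D_{0n}<35t,\qquad D_{0,n-1}\le D_{0n}+d_{n-1}<70t .$$
Now use (4.1) with $i=0$. By induction it gives $D_{1j}\le100t$ for $j\le n$. It then gives
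$$D_{1,n-1}\le\big(170\alpha+100(1-2\alpha)\big)t\le90t,\qquad D_{1n}\le\big(125\alpha+70(1-2\alpha)\big)t\le65t .$$
So $100t=D_{01}\le D_{0n}+D_{1n}<100t$, a contradiction. □

**Theorem 4.4.** *Let $C$ be a nonempty convex subset of a Banach space, and let $T:C\to C$ belong to $\mathcal M(\alpha,\beta)$. Then $T$ satisfies $(E_\mu)$ in each of the following cases:*

(i) *$\alpha\ge\frac13$, with $\beta\in[0,1)$ arbitrary;*

(ii) *$F(T)\ne\emptyset$ and $(\alpha,\beta)\ne(0,0)$;*

(iii) *$\alpha=0$ and $\lambda\le(\sqrt5-1)/2$.*

*Proof.* Suppose that $(E_\mu)$ fails. Proposition 4.2 excludes (ii) and provides a phantom $z$.

In case (i), every $T^nz$ with $n\ge1$ is linked with $z$, by Lemma 4.3. Lemma 4.1 then gives $\rho\le\|T^nz-z\|\le d(z)$. By Lemma 3.3, $\{T^nz\}$ is a bounded a.f.p.s. It does not converge to $z$, contrary to Proposition 4.2.

In case (iii), we may assume that $\lambda^2+\lambda=1$. After a translation and a dilation, $z=0$ and $b=T0$ has norm $1$. Let $x=\frac\lambda2b$ and $\delta=d(x)$. Lemma 4.1 gives $\|Tx\|\le\frac\lambda2$ and $\frac12<\delta\le\lambda$.

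The number $\eta=\frac\lambda2+\lambda\delta$ lies in $(\lambda,1)$. So $y=\eta b$ belongs to $C$ and is linked with both $0$ and $x$. Hence
$$\|b-Tx\|\le\|T0-Ty\|+\|Ty-Tx\|\le\tfrac\lambda2+2\lambda\delta .$$
Since $x-Tx=\frac\lambda2(b-Tx)-(1-\frac\lambda2)Tx$, we obtain $\delta\le\frac\lambda2+\lambda^2\delta$. This means that $\delta\le\frac12$, a contradiction. □

The next theorem shows that $\frac13$ cannot be lowered, even on the real line. For $\alpha=0$, the failure for $\lambda>\frac34$ is due to [5, Example 6].

**Theorem 4.5.** *Let $0\le\alpha<\frac13$. If $\beta\ge\beta_I(\alpha)$, then every $T\in\mathcal M(\alpha,\beta)$ on a compact interval has a fixed point. If $\beta<\beta_I(\alpha)$, then some such $T$ has an a.f.p.s. but no fixed point.*

*Proof.* The number $\beta_I(\alpha)$ is the positive root of
$$Q(\beta)=4\alpha\beta^2+(4-6\alpha)\beta+3\alpha-1.$$
It suffices to consider $\beta\le\beta_I(\alpha)$. Then $\beta\le\frac{1-3\alpha}{4-6\alpha}\le\frac14$. Put
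$$u=\frac{2\alpha+(1-3\alpha)\beta}{1+\alpha},\qquad w=\lambda(\beta+u).$$
We have $0\le u<\frac12$. Moreover $u\le w<\frac12$, because
$$w-u=\beta(\lambda-u),\qquad(1+\alpha)(1-2w)=(1-2\beta)\big(1-3\alpha-2(1-\alpha)\beta\big)>0.$$
Define
$$G_k(x,y)=(1+\alpha)u+\big((1-\alpha)k+1-3\alpha\big)x-(1-\alpha)y .$$
Expanding gives
$$G_\kappa(w,\lambda)=\frac{1-\alpha}{1+\alpha}\,Q(\beta),\qquad G_\kappa\big(\tfrac\lambda2,\lambda\big)=\tfrac12\big(Q(\beta)-4\alpha\beta^2\big). \tag{4.4}$$

*Existence.* Let $\beta=\beta_I(\alpha)$, and suppose that $F(T)=\emptyset$. By Lemma 3.3 and compactness, there is a phantom $z$. After an affine change of variable, $z=0$ and $T0=1$.

The point $\lambda$ is linked with $0$, and (1.1) gives $T\lambda+\alpha|T\lambda|\ge(1+\alpha)u$. Together with Lemma 4.1(i), this shows that $u\le T\lambda\le\lambda$. Since $\lambda-w=\lambda(\lambda-u)\ge\lambda d(\lambda)$, the points $w$ and $\lambda$ are linked.

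By Lemma 4.1(i) and (iii), $Tw=-v$ with $v>\kappa w$. So (1.1) gives
$$T\lambda+v\le\alpha(\lambda+v)+\alpha|T\lambda-w|+(1-2\alpha)(\lambda-w).$$
The function $s\mapsto s-\alpha|s-w|$ is increasing, so we may replace $T\lambda$ by $u$. Using $u\le w$ and $v>\kappa w$, we get $G_\kappa(w,\lambda)<0$. This contradicts (4.4).

*Counterexample.* Let $\beta<\beta_I(\alpha)$, so that $\kappa<\frac13$. By (4.4), there is $k\in(\kappa,\frac13)$ with $G_k(w,\lambda)<0$ and $G_k(\frac\lambda2,\lambda)<0$. On $[-\frac13,1]$ define
$$Tx=\begin{cases}1,&x=0,\\ -kx,&x\in J:=[-\tfrac13,\lambda)\setminus\{0\},\\ u,&x\in[\lambda,1].\end{cases}$$
This mapping has no fixed point, and $\{1/n\}$ is an a.f.p.s. We check (1.1) on linked pairs.

Pairs in $J$ satisfy (1.1) by Lemma 2.4, and pairs in $[\lambda,1]$ satisfy it trivially. Points of $J$ are not linked with $0$, since $\lambda(1+k)>1$ and $J\subset(-\lambda,\lambda)$. For the pair $(0,y)$ with $y\ge\lambda$, inequality (1.1) is an equality at $y=\lambda$, and its right side increases with $y$.

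For $x\in J$ and $y\ge\lambda$, inequality (1.1) reads
$$|u+kx|\le\alpha(y+kx)+\alpha|u-x|+(1-2\alpha)(y-x).$$
If $x<0$, the left side is less than $\frac12$, while the right side is at least $(1-\alpha)y>\frac12$.

If $x>0$, it suffices to show that $G_k(x,y)\le0$. A linked pair has $x\le y/2$ or $x\le\beta y+\lambda u$. In either case,
$$x\le\max\{\tfrac\lambda2,w\}+\tfrac12(y-\lambda).$$
The coefficient of $x$ in $G_k$ lies in $(0,2(1-\alpha))$. Hence $G_k(x,y)\le G_k(\max\{\frac\lambda2,w\},\lambda)<0$. □

## 5. Applications and Numerical Example

### 5.1. Application to the existence of fixed points

**Theorem 5.1.** *Let $T:C\to C$ belong to $\mathcal M(\alpha,\beta)$, and assume one of the following:*

(a) *$\beta\ge\beta_*(\alpha)$;*

(b) *$X$ is a Hilbert space and $\beta\ge(1-\alpha)/2$;*

(c) *$C$ is convex and $\alpha\ge\frac13$;*

(d) *$C$ is convex, $\alpha=0$ and $1-\beta\le(\sqrt5-1)/2$.*

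*If $C$ is weakly compact and convex and $X$ has normal structure, then $T$ has a fixed point. If $C$ is compact and $\alpha>0$, then every Picard sequence $\{T^nx\}$ converges to a fixed point.*

*Proof.* By Theorems 3.4, 3.5 and 4.4, $T$ satisfies condition (E). In every case $(\alpha,\beta)\neq(0,0)$. So the first assertion follows from Lemmas 3.3 and 2.3.

For the second, $\{T^nx\}$ is an a.f.p.s. by Lemma 3.3. By condition (E), any cluster point $p$ of it is fixed. Since $\|T^nx-p\|$ is nonincreasing, the whole sequence converges to $p$. □

### 5.2. Application to demiclosedness

The weak convergence proof in [1, Theorem 4.3] appeals to demiclosedness on a convex set containing a fixed point. Although demiclosedness fails in general, Theorem 4.4(ii) justifies this step whenever $(\alpha,\beta)\ne(0,0)$.

**Corollary 5.2.** *Let $C$ be a convex subset of a Banach space with the Opial property, and let $T:C\to C$ belong to $\mathcal M(\alpha,\beta)$ with $(\alpha,\beta)\ne(0,0)$. If $F(T)\ne\emptyset$, then $I-T$ is demiclosed at zero.*

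### 5.3. Numerical example

**Example 5.3.** Let $\alpha=\frac12$ and $\beta=\frac14$, so that $\beta<\beta_*(\frac12)=1-1/\sqrt2$. For $p=1$ and $k=\frac25$, the inequalities (3.3) read $1.05>1$ and $0.56<0.58$. The construction in Theorem 3.4 therefore gives a fixed point free member of $\mathcal M(\frac12,\frac14)$ on a compact subset of $\ell_1$.

By Theorem 5.1, every member of this same class has a fixed point if its domain is a compact subset of a Hilbert space, or a compact convex subset of any Banach space.
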